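# A Gibbs Inequality Perspective on Entropy Bounds for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) reports uncertainty through sets of labels with guaranteed coverage. Correia, Massoli, Louizos and Behboodi showed that this guarantee yields three upper bounds on the conditional entropy of the label: a DPI bound, a model-based Fano bound and a simple Fano bound. Their proof has two separate branches, one resting on the data processing inequality and the other on the chain rule for entropy. In this work, we obtain all three bounds, with the same hypotheses and constants, from a single use of $\log t\le t-1$. This gives a short lemma about weights on the labels, and each bound is one choice of weights. No result from information theory is assumed.

## 1 Introduction

A classifier that informs consequential decisions should indicate when it is unsure. Conformal prediction [1] does so by returning a set of labels that contains the correct one with prescribed probability. It is natural to ask how these sets relate to the uncertainty in the data, as measured by the conditional entropy $H(Y|X)$. The main result of Correia et al. [2] answers this question with three upper bounds on $H(Y|X)$, which they also use as training objectives.

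In this work, we give one elementary proof of all three. We weight the labels inside the prediction set by $1-\alpha$ and those outside by $\alpha$, where $\alpha$ is the target error rate, and compare the result with the true distribution. The device comes from Gallager's proof of the classical Fano inequality [3, Section 4.3], to which we make two adjustments. First, we allow arbitrary further weights that are normalized only *on average* over the input, so that the DPI bound and the Fano bounds become cases of one statement. Second, we use the *target* error rate in place of the actual one, so that coverage enters only through linear inequalities.

Section 2 fixes the setting. Section 3 states the lemma and the three bounds, and Section 4 treats the size loss of conformal training. Section 5 compares the argument with earlier ones, and Section 6 concludes. Complete proofs are in Appendix B.

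## 2 Background

We begin with notation. The input $X$ takes values in any measurable space, and the label $Y$ in a finite or countable set $\mathcal Y$. Continuous labels are discussed in Appendix A. We write $p(y|x)$ for the true conditional distribution, so that

$$H(Y|X)=\mathbb E[-\log p(Y|X)].$$

Expectations are always under the true distribution, all functions are measurable, and logarithms are natural, with $0\log0=0$. The binary entropy is $h_b(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. An expectation conditioned on a null event is taken to be zero.

### 2.1 Conformal Prediction

Let $\mathcal D$ consist of $n$ calibration points and any auxiliary randomness used by the method. As in [2], $\mathcal D$ is independent of the test pair $(X,Y)$. The method returns a possibly empty set $\mathcal C=\mathcal C(X,\mathcal D)\subseteq\mathcal Y$. The hypothesis of the bounds in [2] is that, for some $\alpha\in(0,1/2)$,

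$$\alpha_n\le\varepsilon\le\alpha,\qquad\text{where }\ \varepsilon:=\mathbb P(Y\notin\mathcal C),\quad \alpha_n:=\alpha-\frac1{n+1}.\tag{1}$$

We assume (1) throughout and use nothing else about the construction of $\mathcal C$.

### 2.2 Prediction Sets as Two-Part Codes

Correia et al. read $\mathcal C$ as the output of a list decoder. For our proof, it helps to read it as a way of describing $Y$ in two parts. One first says whether $Y\in\mathcal C$, and then identifies $Y$ on the indicated side. If the first message is coded for error rate $\alpha$, it costs at most $h_b(\alpha)$ on average. The three bounds differ only in how they charge for the second message. This picture motivates the lemma below but is not needed to prove it.

## 3 Gibbs' Inequality Applied to Conformal Prediction

All our proofs go through the following form of Gibbs' inequality, which is proved from scratch in Appendix B.1.

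**Lemma 3.1 (Two-Part Bound).** *Let $g(y)=g(X,\mathcal D,y)\ge0$ be bounded, and suppose that*

$$\mathbb E\sum_{y\in\mathcal C}g(y)\le1\qquad\text{and}\qquad\mathbb E\sum_{y\notin\mathcal C}g(y)\le1.\tag{2}$$

*Then*

$$H(Y|X)\le h_b(\alpha)+\mathbb E[-\log g(Y)].$$

### 3.1 The DPI Bound

Let $q(y|x)$ be any conditional distribution, such as the output of a classifier. Let $Q$ be the law under which $(X,\mathcal D)$ keeps its true distribution and $Y$ is drawn from $q(\cdot|X)$. Thus

$$Q(Y\in\mathcal C)=\mathbb E\sum_{y\in\mathcal C}q(y|X).$$

Dividing $q$ by its *average* mass on each side of $\mathcal C$ gives the first bound.

**Proposition 3.2 (DPI Bound; [2, Proposition 3.1]).** *For every $q$,*

$$H(Y|X)\le h_b(\alpha)+(1-\alpha)\log Q(Y\in\mathcal C)+\alpha_n\log Q(Y\notin\mathcal C)+\mathbb E[-\log q(Y|X)].\tag{3}$$

The right side is read as $+\infty$ when its last term, the cross-entropy, is infinite. For $\alpha_n\ge0$, it is nondecreasing in each of the two $Q$-probabilities. They may therefore be replaced by upper confidence limits on the event that those limits hold, as in the empirical version in [2].

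### 3.2 The Model-Based Fano Bound and Variations

Now let $q_1$ and $q_0$ be any two probability distributions on $\mathcal Y$, each allowed to depend on $(X,\mathcal D)$. In [2], they are the conditionals $Q_{Y|X,\mathcal C,Y\in\mathcal C}$ and $Q_{Y|X,\mathcal C,Y\notin\mathcal C}$ of an arbitrary distribution $Q$. Using $q_1$ inside $\mathcal C$ and $q_0$ outside gives the second bound.

**Proposition 3.3 (Model-Based Fano Bound; [2, Proposition 3.2]).** *For all such $q_0$ and $q_1$,*

$$H(Y|X)\le h_b(\alpha)+\alpha\,\mathbb E[-\log q_0(Y)\mid Y\notin\mathcal C]+(1-\alpha_n)\,\mathbb E[-\log q_1(Y)\mid Y\in\mathcal C].\tag{4}$$

Uniform distributions give the third.

**Corollary 3.4 (Simple Fano Bound; [2, Corollary 3.1]).** *If $\mathcal Y$ is finite, then*

$$H(Y|X)\le h_b(\alpha)+\alpha\,\mathbb E\big[\log(|\mathcal Y|-|\mathcal C|)\bigm|Y\notin\mathcal C\big]+(1-\alpha_n)\,\mathbb E\big[\log|\mathcal C|\bigm|Y\in\mathcal C\big].$$

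## 4 Conformal Training

The conformal training method of Stutz et al. [4] minimizes a smoothed version of the size loss $\log\mathbb E|\mathcal C|$. Correia et al. relate this loss to entropy by relaxing the simple Fano bound with Jensen's inequality and then removing the conditioning. Because (2) asks only for normalization on average, we can reach their inequality directly, with a weight that is constant on each side of $\mathcal C$.

**Corollary 4.1 (Size Loss Bound; [2, Section 4]).** *If $\mathcal Y$ is finite, then*

$$H(Y|X)\le h_b(\alpha)+\alpha\log|\mathcal Y|+(1-\alpha_n)\log\frac{\mathbb E|\mathcal C|}{1-\alpha}.$$

## 5 Related Work

The bounds reproved here are due to Correia et al. [2]. For the DPI bound, they invoke the data processing inequality, expand the two resulting divergences, and use the monotonicity of $h_b$. For the model-based Fano bound, they start afresh. They expand a joint entropy in two ways by the chain rule, use that conditioning reduces entropy, use the monotonicity of $h_b$ again, and apply the nonnegativity of relative entropy twice. Lemma 3.1 replaces all of these steps. Only the final replacement of $\varepsilon$ by the endpoints of (1) is common to their proofs and ours.

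In later work, Gao et al. [5, Appendix B] derive a Fano lower bound on set size by following the error-indicator argument of [2]. Zhang and Bates [6] relate set size to a decision-theoretic notion of entropy, which leads to different inequalities.

In information theory, Fano's inequality for lists is proved by the chain rule in Raginsky and Sason [7, Appendix 3.E]. The other standard route reduces to two Bernoulli distributions by data processing; see Han and Verdú [8], Braun and Pokutta [9], and Gerchinovitz et al. [10]. That route is short once data processing is granted, whereas our proof needs no such prior result.

The closest argument is Gallager's [3, Section 4.3], which applies $\log t\le t-1$ to a single guess, with the actual error probability spread uniformly over the other labels. Bounding a relative entropy through a freely chosen test function is also the easy half of the Donsker–Varadhan formula [11]. We claim no novelty for these techniques. Our contribution is the formulation in Lemma 3.1, which turns each bound of [2] into a substitution. We are not aware of an earlier common proof of this kind.

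## 6 Conclusion

The three entropy bounds of [2], together with the bound behind the size loss, follow from one application of $\log t\le t-1$. The DPI bound normalizes the model on each side of the prediction set on average, while the model-based Fano bound does so for each input. Every other weight satisfying (2) gives a further bound, and it would be interesting to know which of these make good training objectives.

## References

[1] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] A. H. C. Correia, F. V. Massoli, C. Louizos and A. Behboodi. An information theoretic perspective on conformal prediction. *NeurIPS*, 2024. arXiv:2405.02140.

[3] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[4] D. Stutz, K. Dvijotham, A. T. Cemgil and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

[5] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. C. Cresswell and M. Asgharian. Tilted Mondrian: Triage and mitigation of fine-grained disparities in conformal prediction. arXiv:2610.24813, 2026.

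[6] K. Zhang and S. Bates. Conformal prediction sets quantify information gain: A theoretical perspective. arXiv:2610.08785, 2026.

[7] M. Raginsky and I. Sason. *Concentration of Measure Inequalities in Information Theory, Communications and Coding*, second edition. arXiv:1212.4663.

[8] T. S. Han and S. Verdú. Generalizing the Fano inequality. *IEEE Transactions on Information Theory*, 40(4):1247–1251, 1994.

[9] G. Braun and S. Pokutta. An information diffusion Fano inequality. arXiv:1504.05492, 2015.

[10] S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2):178–201, 2020.

[11] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, IV. *Communications on Pure and Applied Mathematics*, 36(2):183–212, 1983.

## A Scope and Other Remarks

**Model Outputs.** If the prediction set and the weights depend on $X$ only through a model output $\hat Y=f(X)$, we may take $\hat Y$ as the input. Every bound then holds for $H(Y|\hat Y)$ as well.

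**Regression Setting.** Suppose $p$ and $q$ are densities with respect to a $\sigma$-finite measure, and replace sums by integrals. In inequality (5) below, $R$ and $\log w(Y)$ are integrable. Lemma 3.1 therefore holds, even for unbounded $g$, whenever $H(Y|X)$ and $\mathbb E[-\log g(Y)]$ exist. The proof of the DPI bound carries over unchanged.

The proof of (4) carries over when its two conditional expectations are nonnegative. This is automatic for discrete labels, and the last step of the proof in [2] needs it too. Without some such condition, (4) is false for densities. To see this, take a real label with $\varepsilon>0$ and all terms finite, and rescale the label axis by $c>0$. The left side of (4) changes by $\log c$ and the right side by $(1+\frac1{n+1})\log c$, so the inequality fails for small $c$.

## B Proofs of the Main Results

### B.1 Two-Part Bound

*Proof of Lemma 3.1.* Let $w(y)=1-\alpha$ for $y\in\mathcal C$ and $w(y)=\alpha$ otherwise. Since $p(Y|X)>0$ almost surely, we may define $R=w(Y)g(Y)/p(Y|X)$. The inequality $\log R\le R-1$ reads

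$$-\log p(Y|X)\le-\log w(Y)-\log g(Y)+(R-1).\tag{5}$$

Given $(X,\mathcal D)$, the label has law $p(\cdot|X)$, so (2) gives

$$\mathbb E R=\mathbb E\sum_{y:\,p(y|X)>0}w(y)g(y)\le(1-\alpha)+\alpha=1.$$

Since $\varepsilon\le\alpha<1/2$, we also have

$$\mathbb E[-\log w(Y)]=h_b(\alpha)-(\alpha-\varepsilon)\log\frac{1-\alpha}{\alpha}\le h_b(\alpha).$$

Every term of (5) is bounded below, so taking expectations proves the lemma. $\square$

### B.2 DPI Bound

*Proof of Proposition 3.2.* We may assume the cross-entropy is finite. Put $a=Q(Y\in\mathcal C)$ and $b=Q(Y\notin\mathcal C)$, and suppose first that both are positive. Take $g=q(\cdot|X)/a$ on $\mathcal C$ and $g=q(\cdot|X)/b$ off $\mathcal C$. Then (2) holds with equality, and

$$\mathbb E[-\log g(Y)]=(1-\varepsilon)\log a+\varepsilon\log b+\mathbb E[-\log q(Y|X)].$$

Since $\log a$ and $\log b$ are nonpositive, $1-\varepsilon\ge1-\alpha$ and $\varepsilon\ge\alpha_n$, the lemma gives (3).

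For the boundary case, finite cross-entropy implies $q(Y|X)>0$ almost surely. Hence $a=0$ would force $\varepsilon=1$, which is excluded, and $b=0$ forces $\alpha_n\le\varepsilon=0$. In the latter case, take $g=0$ off $\mathcal C$. The same computation applies, with $\varepsilon\log b=0\le\alpha_n\log b$. $\square$

**Remark B.1.** The DPI bound itself implies Gibbs' inequality, so our proof uses nothing stronger than the result it establishes. Let an independent coin choose $\mathcal C=\mathcal Y$ with probability $1-\alpha$ and $\mathcal C=\emptyset$ otherwise. Then (1) holds for every $n$, and (3) becomes

$$H(Y|X)\le\mathbb E[-\log q(Y|X)]+\frac{\log(1/\alpha)}{n+1}.$$

Letting $n\to\infty$ gives Gibbs' inequality. The example also shows that the right side of (3) can exceed the cross-entropy. The comparison with cross-entropy made in [2] is valid for their intermediate bound, which uses the actual coverage.

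**Remark B.2.** Inequality (3) is the statement in the main text of [2]. Its restatement in their Appendix D.1 has coefficients $1-\alpha_n$ and $\alpha$ in place of $1-\alpha$ and $\alpha_n$. This must be a misprint: for the predictor above, with $\mathcal Y$ finite and $q=p$, it would give $0\le\frac{1}{n+1}\log(1-\alpha)$. The same example with $\alpha=1/(n+1)$ and $n\ge2$ shows that $h_b(\alpha_n)$, in the last display of their proof, should read $h_b(\alpha)$.

### B.3 Fano Bounds

*Proof of Proposition 3.3.* Take $g=q_1$ on $\mathcal C$ and $g=q_0$ off $\mathcal C$. Then (2) holds, and

$$\mathbb E[-\log g(Y)]=\varepsilon\,\mathbb E[-\log q_0(Y)\mid Y\notin\mathcal C]+(1-\varepsilon)\,\mathbb E[-\log q_1(Y)\mid Y\in\mathcal C].$$

Both conditional expectations are nonnegative, $\varepsilon\le\alpha$ and $1-\varepsilon\le1-\alpha_n$, so the lemma gives (4). $\square$

*Proof of Corollary 3.4.* In (4), take $q_1$ uniform on $\mathcal C$ and $q_0$ uniform on its complement. If either set is empty, the corresponding distribution is never evaluated and may be chosen arbitrarily. $\square$

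### B.4 Size Loss Bound

*Proof of Corollary 4.1.* Put $m=\mathbb E|\mathcal C|$, so that $m\ge\mathbb P(Y\in\mathcal C)\ge1-\alpha$. Take $g=(1-\alpha)/m$ on $\mathcal C$ and $g=1/|\mathcal Y|$ off $\mathcal C$. Then (2) holds, and

$$\mathbb E[-\log g(Y)]=\varepsilon\log|\mathcal Y|+(1-\varepsilon)\log\frac{m}{1-\alpha}.$$

Both logarithms are nonnegative, so (1) and the lemma give the claim. $\square$
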